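# Bounded Iterated Admissibility in Mean-Payoff Games Is as Hard as Second-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** One round of elimination of dominated strategies is well understood in quantitative games on finite graphs. We determine the complexity of a given finite number $k$ of rounds, for pure strategies in turn-based games. First, for mean-payoff defined with $\liminf$, we consider two problems: deciding whether a finite-memory strategy survives $k$ rounds, and model checking the surviving outcomes. Both are many-one equivalent to true second-order arithmetic, already with two players. Second, they remain undecidable for some fixed $k$, and $O(n)$ rounds suffice to reach level $n$ of the analytical hierarchy. Finally, for the measures $\mathsf{LimInf}$ and $\mathsf{LimSup}$, both problems are TOWER-complete when $k$ is part of the input.

## 1 Introduction

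The components of a reactive system usually have objectives that are neither equal nor opposed. *Admissibility* is a way of reasoning about such systems: a rational component avoids a strategy if another one is never worse and sometimes better [7]. A component that expects this of the others can discard more strategies, and so on. Round $k$ of this *iterated elimination* describes reasoning of depth $k$.

For Boolean $\omega$-regular objectives the theory is complete. Berwanger [3] proved that the elimination stabilizes at a non-empty regular set. His procedure uses tree automata and is non-elementary. Brenguier, Raskin and Sassolas [8] avoided this cost, and showed that model checking under iterated admissibility is PSPACE-complete for Muller objectives.

Brenguier, Pérez, Raskin and Sankur [6] treated the first round for quantitative objectives. For the classical measures, including mean-payoff, they showed that admissible strategies exist. They also showed that admissibility of a finite-memory strategy and model checking under admissibility are decidable. They left further rounds open. For regular measures they sketched a procedure, and for mean-payoff they pointed to Velner's undecidability theorem for multidimensional games [14] as an obstacle. They also noticed that a dominated strategy need not be dominated by an admissible one, because it may lie in an infinite dominance chain. These chains were studied further by Basset et al. [2].

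We settle the complexity of bounded iteration for $\liminf$ mean-payoff, $\mathsf{LimInf}$ and $\mathsf{LimSup}$. The infinite chains turn out to be the source of hardness. The members of a chain can eliminate other strategies and then all disappear in the same round, leaving behind nothing that dominates them. We use this to implement one negated existential quantifier per round. Velner's theorem plays no role.

**Main contributions.** First, for $\liminf$ mean-payoff, survival of $k$ rounds and model checking after $k$ rounds are many-one equivalent to true second-order arithmetic. Hardness holds with two players, each with one weight function (Thm. 11a). Second, a fixed number of rounds is already undecidable, and the level reached in the analytical hierarchy grows linearly with $k$ (Thm. 11b). The surviving strategies of a single finite game can form a non-Borel set (Thm. 11c). Finally, for $\mathsf{LimInf}$ and $\mathsf{LimSup}$ both problems are TOWER-complete (Thm. 12). The non-elementary cost that [8] removed from the Boolean case is therefore unavoidable here.

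The passage from boundedness to arithmetic (Lem. 7) rests on the *asymptotic mixes* of Bojańczyk, Parys and Toruńczyk [5]. Our intermediate logic is a variant of the asymptotic monadic logic of Blumensath, Carton and Colcombet [4]. Hummel and Skrzypczak [9] had shown that a logic of this kind climbs the projective hierarchy. The new step is to make the elimination of dominated strategies evaluate such a logic.

**Example.** In the game below, a pair $(a,b)$ denotes a sink with payoffs $a$ and $b$. The edges of the cycle $ss'$ have weights $(1,0)$, and those of the cycle $qq'$ have weights $(-1,0)$.

| Player 1 | successors | Player 2 | successors |
|---|---|---|---|
| $s$ (initial) | $s'$, $q$ | $s'$ | $s$, $t$ |
| $t$ | $(1,0)$, $t'$ | $t'$ | $(0,0)$, $(2,-1)$ |
| $q$ | $(1,0)$, $q'$ | $q'$ | $q$, $(2,-1)$ |

In round 1, Player 2 keeps exactly the strategies that avoid $(2,-1)$. For Player 1, leaving the cycle $qq'$ after $\kappa$ turns is dominated by leaving it after $\kappa+1$ turns. This is the chain of [6].

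A strategy of Player 1 that never goes to $q$ is given by the set $X$ of those $n$ for which he chooses $t'$ after $n$ turns of $ss'$. If $X$ is finite, the strategy is dominated by one that eventually enters the chain. If $X$ is infinite, it survives. So the chain enforces "$X$ is infinite", and vanishes.

In round 2, cycling in $qq'$ forever is dominated by staying in $ss'$ with an infinite $X$. Each infinite $X$ is dominated by $X\setminus\{\min X\}$. Hence *no* strategy of Player 1 survives two rounds. Elimination is known to empty some infinite games [1]. Here it does so on a finite graph, which shows that the existence theorem of [6] does not extend to the second round.

**Structure of the paper.** Sec. 2 fixes the notation. In Sec. 3 we reduce elimination in certain games to a process for one player, and in Sec. 4 we build the components of these games. In Sec. 5 we make this process evaluate formulas. In Sec. 6 we derive the complexity results. Two proofs are given in the appendix.

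## 2 Preliminaries

A *game* is played on a finite directed graph without dead ends, from an initial vertex. Each vertex belongs to one player, and each player $i$ has a rational weight function $w_i$ on the edges. Unless stated otherwise, the payoff of an outcome $\rho$ is
$$\mathsf{payoff}_i(\rho)=\underline{\mathsf{MP}}_i(\rho)=\liminf_{n\to\infty}\frac1n\sum_{j=1}^{n}w_i(\rho_j,\rho_{j+1}).$$
The measures $\mathsf{LimInf}$ and $\mathsf{LimSup}$ return the least and the greatest weight seen infinitely often. A *leaf* $(a,b)$ is a vertex whose only outgoing edge is a loop with weights $a$ and $b$. Unspecified weights are $0$.

Strategies are pure and may depend on the whole history. We identify two strategies that are compatible with the same histories. In two-player games, Player 1 is "he" and Player 2 is "she".

**Iterated admissibility.** Let $\mathcal S^0_i$ be the set of all strategies of player $i$. Write $\sigma\preccurlyeq_r\sigma'$ if
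$$\mathsf{payoff}_i(\mathbf{Out}(\sigma,\tau))\le \mathsf{payoff}_i(\mathbf{Out}(\sigma',\tau))\quad\text{for all }\tau\in\mathcal S^r_{-i},$$
and $\sigma\prec_r\sigma'$ if moreover one of these inequalities is strict. As in [3, 6, 8], we put
$$\mathcal S^{r+1}_i=\{\sigma\in\mathcal S^r_i\mid\text{there is no }\sigma'\in\mathcal S^r_i\text{ with }\sigma\prec_r\sigma'\}.$$
*Time $r$* refers to the sets $\mathcal S^r_i$, so round $r+1$ is performed at time $r$.

We study two problems, with $k$ in unary.

- *$k$-survival*: given a game and a finite-memory strategy $\sigma$ of Player 1, is $\sigma\in\mathcal S^k_1$?
- *Model checking under $k$-admissibility*: given a game and an LTL formula, do all outcomes of profiles in $\mathcal S^k=\prod_i\mathcal S_i^k$ satisfy it?

**Values and forks.** Consider a two-player game, and a strategy $\sigma$ of player $i$ compatible with a history $h$. Let $\mathbf{aVal}^r(h,\sigma)$ and $\mathbf{cVal}^r(h,\sigma)$ be the infimum and the supremum of its payoffs against the members of $\mathcal S^r_{-i}$ compatible with $h$. We omit $h$ when it is the initial vertex.

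A *fork* of $\sigma$ and $\sigma'$ is a history compatible with both, at which they choose different successors. It is a *tie* if all their outcomes through it have one and the same payoff for player $i$. A set of strategies can be *spliced at $h$* if, for any two members $\tau,\tau'$ compatible with $h$, it contains the strategy that follows $\tau'$ from $h$ on and $\tau$ elsewhere.

**Lemma 1.** *Let $h$ be a fork of $\sigma$ and $\sigma'$ compatible with some member of $\mathcal S^r_{-i}$. Suppose that $\mathcal S^r_{-i}$ can be spliced at $h\sigma'(h)$. Then $\sigma'$ does at least as well as $\sigma$ against all members compatible with $h$ if, and only if, $\mathbf{cVal}^r(h,\sigma)\le\mathbf{aVal}^r(h,\sigma')$. In that case it does strictly better against one of them, unless $h$ is a tie.*

*Proof.* By splicing, any outcome of $\sigma$ through $h$ and any outcome of $\sigma'$ through $h$ are produced by a single opposing strategy. ∎

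Against a strategy compatible with no fork, $\sigma$ and $\sigma'$ have the same outcome. So dominance can be checked fork by fork whenever splicing is possible.

## 3 Games with a Scheduled Opponent

We want games in which Player 2 may do anything in a main arena, while her options at its boundary shrink on a fixed schedule. The boundary consists of two-player games of the following kind.

**Definition 2.** A *module* is a game $H$ with a map $\lambda$ from the strategies of Player 1 onto a set $\Lambda$ of *labels*, such that the following hold for all $r$.

- **(M1)** $\mathcal S^r_2(H)\neq\emptyset$ and $\lambda(\mathcal S^r_1(H))=\Lambda$.
- **(M2)** On $\mathcal S_1^r(H)$, the value $\mathbf{cVal}^r(\sigma)$ depends only on $\lambda(\sigma)$, and $\sigma\preccurlyeq_r\sigma'$ implies $\lambda(\sigma)=\lambda(\sigma')$.
- **(M3)** Either $\mathsf{payoff}_1$ is constant on $\mathcal S^r(H)$, in which case $H$ is *flat* at time $r$, or $\mathbf{aVal}^r(\sigma')<\mathbf{cVal}^r(\sigma)$ for all $\sigma,\sigma'\in\mathcal S^r_1(H)$.

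A *frame* is a finite arena with weights for Player 1 only. Some of its vertices, the *ports*, have no successor and are assigned a module. The frame defines a game $\mathcal G$. Its edges get weight $0$ for Player 2. Each port becomes a vertex of Player 1, where he chooses between two copies $H^+$ and $H^-$ of its module. The weights of Player 2 are shifted by a constant so as to be positive in $H^+$ and negative in $H^-$. These shifts do not affect elimination inside a copy.

**Plans.** A *port history* is a history of the frame ending at a port. A *plan* is a strategy of Player 1 in the frame, together with a label for every compatible port history. Each of his strategies in $\mathcal G$ has a plan. The strategy is *$r$-tidy* if, after each compatible port history, it plays a member of $\mathcal S^r_1(H)$ in the chosen copy.

Fix a time $r$, a plan $\pi$ and a frame history $h$ compatible with $\pi$. Consider the infinite frame plays and the port histories that extend $h$ and are compatible with $\pi$.

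- $\mathbf{cVal}^r(h,\pi)$ is the supremum of the payoffs of these plays and of the cooperative values of the labels at these port histories.
- $\pi$ *secures* $y$ from $h$ if these plays have payoff at least $y$ and, at each of these port histories, some $\sigma\in\mathcal S^r_1(H)$ with the prescribed label has $\mathbf{aVal}^r(\sigma)\ge y$.
- $\pi$ is *constant* from $h$ if all these modules are flat and all these payoffs coincide.

A fork of two plans is a tie if both are constant from it, with the same value. A plan $\pi'$ *beats* $\pi$ at time $r$ if three conditions hold: their labels agree on common port histories, $\pi'$ secures $\mathbf{cVal}^r(h,\pi)$ from every fork $h$, and some fork is not a tie.

Let $\mathcal P^0$ be the set of all plans. Let $\mathcal P^{r+1}$ consist of the members of $\mathcal P^r$ that no member of $\mathcal P^r$ beats at time $r$. We need one assumption.

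> **(∗)** If a port history $h$, with module $H$, is compatible with a plan in $\mathcal P^r$, then either every label is prescribed at $h$ by some plan in $\mathcal P^r$, or $\mathsf{payoff}_2$ is constant on $\mathcal S^r(H)$.

**Theorem 3.** *Assume (∗) for all $r$. Then, for all $r$, the set $\mathcal S^r_2(\mathcal G)$ is non-empty, and $\mathcal S^r_1(\mathcal G)$ is the set of $r$-tidy strategies whose plan is in $\mathcal P^r$.*

*Proof.* For a port history $h$, let $d_r(h)$ be the number of $s<r$ such that $h$ is compatible with a plan in $\mathcal P^s$. We prove the statement by induction, together with the following description of $\mathcal S^r_2(\mathcal G)$. It consists of the strategies that are arbitrary in the frame and that, after each compatible port history $h$, play a member of $\mathcal S_2^{d_r(h)}(H)$ in each of the two copies. This set is non-empty by (M1). Note that $d_r(h)=r$ if $h$ is compatible with a plan in $\mathcal P^r$.

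*Player 2.* Let $\tau\preccurlyeq_r\tau'$ in $\mathcal S_2^r(\mathcal G)$, and let $\sigma\in\mathcal S_1^r(\mathcal G)$. Suppose that the two outcomes separate inside the frame, and that at least one of them reaches a port. Modify $\sigma$ so that it picks $H^+$ at the port reached with $\tau$, if any, and $H^-$ at the port reached with $\tau'$, if any. The modified strategy is in $\mathcal S_1^r(\mathcal G)$, and $\tau$ does strictly better than $\tau'$ against it. This is a contradiction. So outcomes that separate inside the frame both give her $0$.

A strict gain for $\tau'$ must therefore occur after a common port history $h$ compatible with a plan in $\mathcal P^r$. Then $\mathsf{payoff}_2$ is not constant on $\mathcal S^r(H)$. By (∗) and (M1), every member of $\mathcal S_1^r(H)$ is played after $h$, in either copy, by some member of $\mathcal S^r_1(\mathcal G)$. Hence the restriction of $\tau$ to one of the copies is dominated in $H$ at time $r$.

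Conversely, suppose that $\tau$ has a dominated restriction after such an $h$. Then (∗) applies again, and replacing this restriction by one that dominates it yields a member of $\mathcal S_2^r(\mathcal G)$ that dominates $\tau$. This proves the description at time $r+1$.

*Player 1.* The set $\mathcal S^r_2(\mathcal G)$ can be spliced at frame histories and at the entrance of a copy. Let $\sigma,\sigma'\in\mathcal S_1^r(\mathcal G)$. By Lem. 1 and (M3), $\sigma\preccurlyeq_r\sigma'$ holds if, and only if:

1. $\mathbf{cVal}^r(h,\sigma)\le\mathbf{aVal}^r(h,\sigma')$ at each fork $h$ of their plans; and
2. at each common port history, either they choose the same copy and their restrictions are related by $\preccurlyeq_r$, or they choose different copies and the module is flat.

If $\sigma$ is not $(r+1)$-tidy, replace a dominated restriction by one that dominates it. By (M2) the plan is unchanged, so the new strategy is in $\mathcal S_1^r(\mathcal G)$, and it dominates $\sigma$.

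If $\sigma$ is $(r+1)$-tidy, a strict gain can only come from a fork of the plans that is not a tie. By (M2) and (M3), cooperative values and ties depend only on the plans, and condition 2 makes the labels agree. So $\sigma\prec_r\sigma'$ implies that the plan of $\sigma'$ beats that of $\sigma$.

Conversely, suppose that $\pi'\in\mathcal P^r$ beats the plan of $\sigma$. Let $\sigma'$ follow $\pi'$ and imitate $\sigma$ after common port histories. Every other port history of $\pi'$ extends exactly one fork, and there $\sigma'$ uses the strategy provided by the definition of "secures". Then $\sigma'\in\mathcal S_1^r(\mathcal G)$ and $\sigma\prec_r\sigma'$. ∎

## 4 Three Kinds of Modules

A leaf is a flat module with one label, which we call a *constant*. We need three other kinds.

**Timers.** A *clock* of length $t$ is a variant of Rosenthal's centipede game [12]. It has vertices $c_t,\dots,c_1$ with alternating owners, and ends in the leaf $c_0=(0,0)$. At $c_j$ the owner may *pass* to $c_{j-1}$ or *stop*. Stopping leads to a leaf where the owner gets $-j$ and the other player gets $-t-2$.

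**Lemma 4.** *For rationals $a<v\le b$ and $t\ge1$, there is a module $\mathsf{Timer}(a,v,b;t)$ with one label and the following properties. At times $r<t$, each $\sigma\in\mathcal S^r_1$ has $\mathbf{aVal}^r(\sigma)=a$ and $\mathbf{cVal}^r(\sigma)=b$. At times $r\ge t$, the module is flat with value $v$.*

*Proof.* We first show that the strategies left in a clock at time $r$ are those that do not stop at any $c_j$ with $j\le r$. Assume this at time $r$, and consider a fork at $c_j$ with $j>r$. Passing has cooperative value greater than $-j$, since the opponent may always pass. If $j\ge r+2$, passing has antagonistic value $-t-2<-j$, since the opponent may stop at $c_{j-1}$. If $j=r+1$, passing guarantees $0$. By Lem. 1, round $r+1$ removes exactly the strategies that stop at $c_{r+1}$.

Now give $c_t$ to Player 2. Rescale the payoffs of Player 1 affinely, sending $-t-2$ to $a$ and $0$ to $v$. Add a second way of stopping at $c_t$, which gives $-t$ to Player 2 and $b$ to Player 1. These changes do not affect the elimination, and both ways of stopping at $c_t$ remain at exactly the times $r<t$. ∎

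Let $I^0\supseteq I^1\supseteq\cdots$ be non-empty closed intervals with rational endpoints, eventually equal to $I^\infty$. Assume that $\min I^{t-1}<\max I^\infty$ whenever $I^{t-1}\ne I^t$. The *lottery* $(I^r)_r$ is a frame vertex of Player 2 whose successors are the following ports:

- the constants $\min I^\infty$ and $\max I^\infty$;
- $\mathsf{Timer}(\min I^{t-1},\max I^\infty,\max I^{t-1};t)$, for each $t$ with $I^{t-1}\ne I^t$.

From this vertex, at time $r$, a plan has cooperative value $\max I^r$ and secures exactly the numbers $y\le\min I^r$. It is constant if, and only if, $I^r$ is a point.

**Numbers.** For $\beta\in\{0,1\}^\omega$, let $\mathrm{val}(\beta)$ be the $\liminf$ of the frequency of ones in its prefixes. This takes every value in $[0,1]$. The next module stores $\beta$, shows its value until time $t$, and hides it afterwards.

**Lemma 5.** *Let $t\ge1$ and $\theta\le-t-2$. There is a module $\mathsf{Num}_t$, labelled by $\{0,1\}^\omega$, in which each $\sigma\in\mathcal S_1^r$ with label $\beta$ satisfies:*

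- *if $r\le t$, then $\mathbf{cVal}^r(\sigma)=-t-1+\mathrm{val}(\beta)$ and $\mathbf{aVal}^r(\sigma)\le\theta$;*
- *if $r>t$, then $\mathbf{cVal}^r(\sigma)=\theta+1$ and $\mathbf{aVal}^r(\sigma)=\theta$.*

*Moreover, $\mathsf{payoff}_2$ is constant on $\mathcal S^r$ for $r>t$.*

*Proof.* At the initial vertex $d$, Player 1 chooses a bit $b$ by moving to $d_b$. Player 2 then either *waits*, returning to $d$, or *exits*. The edges between $d$ and $d_b$ have weights $(-t-1+b,\,-t-1)$. Exiting leads to a clock of length $t$ in which $c_t$ belongs to Player 1 and his payoffs are shifted by $\theta$. Its end $c_0$ is replaced by a choice of Player 2 between $(\theta,0)$ and $(\theta+1,0)$. The label of a strategy is its sequence of bits.

We show by induction that the strategies left at time $r$ are those that never stop at a $c_j$ with $j\le r$, with one more condition for Player 2 when $r>t$: she exits along every bit sequence. These sets can be spliced everywhere, and they give the stated values. Forks inside the clock behave as in Lem. 4.

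At a fork at $d$, either choice has antagonistic value at most $\theta$ and cooperative value at least $\theta+1$. So strategies with different labels are incomparable, which gives (M2).

Consider a fork at $d_b$ at a time $r<t$, when Player 1 may still stop at $c_t$. Exiting has antagonistic value $-t-2$ and cooperative value greater than $-t-1$. A strategy that waits has antagonistic value at most $-t-1$ and cooperative value at least $-t-1$. So neither is at least as good as the other.

At time $t$ nobody stops any more. Player 2 gets $0$ if she exits and $-t-1$ otherwise. Exactly the strategies that exit along every sequence survive, and her payoff is $0$ from then on. ∎

**An unattained value.** In a mean-payoff game, a player always has a worst-case optimal strategy. This can fail after three rounds, and the failure lets us test whether a supremum is *strictly* below a threshold.

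**Lemma 6.** *There is a module $\mathsf{Gap}$ with one label such that, for all $r\ge3$ and all real $y$, some $\sigma\in\mathcal S^r_1$ has $\mathbf{aVal}^r(\sigma)\ge y$ if, and only if, $y<0$.*

The idea is that Player 2 builds a bit sequence, and Player 1 may leave at any moment with a good payoff. The first three rounds force him to let her complete some sequence with a positive frequency of ones. This frequency is his loss, and it can be arbitrarily small. The game and the proof are in App. A.

## 5 Evaluating Formulas by Elimination

**The logic.** The variables of the logic $\mathcal L$ range over partial functions from $\mathbb N$ to $[0,1]$. Formulas are built with $\neg,\wedge,\vee$ and quantifiers from three kinds of atoms:

- $x\perp y$: the domains of $x$ and $y$ are disjoint;
- $y<x$: each element of $\mathrm{dom}\,y$ is less than each element of $\mathrm{dom}\,x$;
- $\mathrm{Bd}(x,y)$: the values of $x$ on $\mathrm{dom}\,x\cap\mathrm{dom}\,y$ are bounded away from $1$.

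In each case we call $y$ the *guard* of the atom. The fragment without $\mathrm{Bd}$ is $\mathcal L_0$. It expresses monadic second-order logic (MSO) over $(\mathbb N,<)$, with domains as sets, because inclusion is defined by $\forall z\,(z\perp y\to z\perp x)$. In the size of a formula, each occurrence of a variable counts as one symbol.

**Lemma 7.** *From a formula $\chi(Y)$ of second-order arithmetic over the positive integers, one can compute a formula $\varphi(x)$ of $\mathcal L$, of size $O(|\chi|)$, with the following property. Suppose that $\mathrm{dom}\,x$ has infinitely many maximal intervals, and let $Y$ be the set of lengths that occur infinitely often among them. Then $\varphi(x)$ holds if, and only if, $\chi(Y)$ does.*

The proof is in App. B.

Now fix a formula $\varphi(x_1)$ of $\mathcal L$. At a linear cost in size, using dummy variables, we write it as
$$\varphi(x_1)=\neg\exists x_2\,\neg\exists x_3\cdots\neg\exists x_m\,\psi,$$
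where $m\ge2$ and $\psi$ is a tree of NOR gates whose inputs are negated atoms. Different occurrences of an atom are treated as different atoms. We translate $\varphi$ into a program, and then the program into a frame.

**Configurations.** The *symbols* are the variables and the atoms. A *configuration* makes one of the following choices at each position $n=0,1,\dots$ in turn.

- It places a *spine cut*, named by an atom of the form $y<x$. This ends the configuration.
- It places a *tooth cut*, named by an atom of another form.
- For each variable $x$, it either leaves $x$ *blank* or *fills* it with a bit sequence $\beta$. In the latter case $x(n)=\mathrm{val}(\beta)$.

A configuration *uses* the names of its cuts and the variables that it fills somewhere. An uncut configuration defines an assignment of the variables, and every assignment arises in this way.

Let $c$ be uncut. For a variable $x$, write $c\sqsubseteq_xc'$ if $c'$ results from $c$ by filling some blanks of $x$. For an atom $\alpha$ with guard $y$, write $c\sqsubseteq_\alpha c'$ if $c'$ results from $c$ by placing zero or more cuts named $\alpha$, in such a way that no position of $\mathrm{dom}\,y$ is removed. Here a tooth cut at $n$ removes position $n$, and a spine cut at $n$ removes all positions from $n$ on.

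**The program.** Each *register* initially holds all configurations. There are three kinds of instructions.

- $\mathsf{test}(\mathcal F,D)$ removes, from each register in $\mathcal F$, the configurations that use only symbols in $D$.
- $\mathsf{test}(\mathcal F,x)$ removes, from each register in $\mathcal F$, the configurations in which $x$ is bounded away from $1$.
- $\mathsf{sub}(f,g,\sqsubseteq)$ removes from the *target* $f$ every $c$ such that $c\sqsubseteq c'$ for some $c'$ in the *source* $g$. It then discards $g$.

We write $\mathsf{keep}(f,D)$ for $\mathsf{test}(\{g\},D)$ followed by $\mathsf{sub}(f,g,=)$, where $g$ is a fresh register. This leaves in $f$ those of its configurations that use only symbols in $D$.

There is a register $W_\alpha$ for each atom, $B_\alpha$ for each $\mathrm{Bd}$ atom, and $N_\nu$ for each node $\nu$ of $\psi$. There are also registers $Q_1,\dots,Q_{m-1}$, and $Q_m$ denotes $N_\psi$. Let $\mathcal V$ be the set of variables. The program is as follows.

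1. For each variable $x$, do $\mathsf{test}(\{B_\alpha\mid\alpha\text{ is of the form }\mathrm{Bd}(x,y)\},x)$.
2. Do $\mathsf{keep}(N_\nu,\mathcal V)$ for each $\nu$, and $\mathsf{keep}(Q_j,\{x_1,\dots,x_j\})$ for each $j<m$. For each $\alpha=\mathrm{Bd}(x,y)$, do $\mathsf{keep}(W_\alpha,\mathcal V\cup\{\alpha\})$ and $\mathsf{sub}(W_\alpha,B_\alpha,=)$. For each $\alpha$ of the form $x\perp y$ or $y<x$, do $\mathsf{keep}(W_\alpha,(\mathcal V\setminus\{x\})\cup\{\alpha\})$.
3. For each atom $\alpha$, do $\mathsf{sub}(N_{\neg\alpha},W_\alpha,\sqsubseteq_\alpha)$.
4. From the inputs upwards, for each gate $\nu$ and each child $\nu'$ of $\nu$, do $\mathsf{sub}(N_\nu,N_{\nu'},=)$.
5. For $j=m,\dots,2$, do $\mathsf{sub}(Q_{j-1},Q_j,\sqsubseteq_{x_j})$.

Number the instructions $3,4,\dots,T-1$, so that $T=O(|\varphi|)$. A symbol $s$ is *released* at the number $t_s$ of the instruction that mentions $\sqsubseteq_s$. We put $t_{x_1}=\infty$. For a register $f\neq Q_1$, let $t_f$ be the number of the instruction that discards it, and put $t_{Q_1}=T$.

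**Lemma 8.** *At the end, $Q_1$ holds exactly the configurations that use no symbol other than $x_1$ and satisfy $\varphi$. Moreover, just before instruction $r$, no configuration in a register $f$ with $t_f\ge r$ uses a symbol $s$ with $t_s\le r$, unless $t_f=t_s=r$.*

*Proof.* After Step 2, $W_\alpha$ holds the configurations with no cut other than $\alpha$ in which $x$ is bounded away from $1$ (for $\mathrm{Bd}(x,y)$) or unused (for the other atoms). An uncut $c$ is $\sqsubseteq_\alpha$-below a member of $W_\alpha$ if, and only if, it satisfies $\alpha$. Indeed, with tooth cuts it is best to cut every position outside $\mathrm{dom}\,y$. With a spine cut it is best to cut at $\min\mathrm{dom}\,x$, and no cut is needed if $\mathrm{dom}\,x$ is empty.

So Step 3 computes the negated atoms, Step 4 computes $\psi$, and each instruction of Step 5 computes one prefix $\neg\exists x_j$.

For the second claim, no symbol is released before Step 3. By then, $\alpha$ is used only in $W_\alpha$. When $x_j$ is released, the remaining registers are $Q_1,\dots,Q_j$, and only $Q_j$ can use $x_j$. ∎

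**Tokens.** Put $\theta=-T-3$. For $A\subseteq\{3,\dots,T-1\}$, let $\mathrm{top}^r(A)=-a-\frac12$, where $a$ is the largest element of $A$ with $a\le r$. If there is none, let $\mathrm{top}^r(A)=0$. For $r\ge1$,
$$\mathrm{top}^r(A)<-r\ \text{ if }r\in A,\qquad \mathrm{top}^r(A)>-r\ \text{ if }r\notin A.$$

Let $t\in\{3,\dots,T\}\cup\{\infty\}$ exceed all elements of $A$. We define two lotteries. For $r<t$, both have $I^r=[\theta,\mathrm{top}^r(A)]$. For $r\ge t$, the lottery $L(A,t)$ has $I^r=[-t,\mathrm{top}^r(A)]$, and $L'(A,t)$ has $I^r=\{-t\}$.

The *token* $K(A,t)$ is a timed version of the cycle $qq'$ of the introduction. At $q$, Player 1 either quits to $L'(A,t)$ or moves to $q'$. At $q'$, Player 2 either returns to $q$ or moves to $L(A,t)$. The edges of the cycle have weight $\theta-2$. A plan in a token is the number $\kappa\in\mathbb N\cup\{\infty\}$ of turns before quitting. From the vertex $q$, the following hold.

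- If $\kappa=\infty$, the plan secures at most $\theta-2$.
- If $\kappa<\infty$ and $r<t$, it secures at most $\theta$, is not constant, and has cooperative value $\mathrm{top}^r(A)$.
- If $\kappa<\infty$ and $r=t$, it secures exactly the numbers $y\le-t$, and $\kappa+1$ beats $\kappa$.

**The frame.** For a register $f$, let $A_f$ be the set of numbers of the instructions that test $f$ or have target $f$. For a symbol $s$, let $A_s$ consist of:

- the numbers of all instructions $\mathsf{test}(\mathcal F,x)$;
- the numbers of the instructions $\mathsf{test}(\mathcal F,D)$ with $s\in D$;
- if $s$ is a variable, the numbers $t_\alpha$ of the atoms $\alpha$ whose guard is not $s$.

Let $r_x$ be the number of the instruction $\mathsf{test}(\mathcal F,x)$. At the initial vertex, Player 1 has the following options.

- The vertex $z$. It is the lottery with $I^r=[\theta-2,0]$ for $r<T$, and $I^r=[\theta-2,\theta-1]$ for $r\ge T$.
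- A vertex $o_t$ for each test instruction $t$. There Player 2 chooses between $K(\emptyset,t)$ and a port $\mathsf{Gap}$ in which the weights of Player 1 are lowered by $t$.
- The *main* vertex. There Player 2 chooses between the *register vertex* and the *spine vertex*.

At the register vertex, Player 1 chooses a register $f$ and moves to $K(A_f,t_f)$. From the spine vertex on, he describes a configuration.

- At the spine vertex, he either chooses a spine cut $\alpha$ and moves to $L(A_\alpha,t_\alpha)$, or continues. If he continues, Player 2 either returns to the spine vertex, for the next position, or moves to the *tooth vertex*. The edges of this cycle have weight $\theta$.
- At the tooth vertex, he either chooses a tooth cut $\alpha$ and moves to $L(A_\alpha,t_\alpha)$, or continues. If he continues, Player 2 chooses the constant $\theta+1$ or the *slot* of a variable.
- At the slot of $x$, he leaves $x$ blank or fills it. A blank leads to the lottery with $I^r=[\theta-1,\theta+1]$ for $r<t_x$, and $I^r=[\theta-1,\theta]$ for $r\ge t_x$. If he fills it, Player 2 chooses between $L(A_x,\infty)$ and a port $\mathsf{Num}_{r_x}$, whose label is the bit sequence.

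The plans are thus $z$, the pairs $(o_t,\kappa)$, and the triples $(f,\kappa,c)$ with $c$ a configuration. Call a plan *spent* if $\kappa=\infty$.

**Lemma 9.** *For $r\le T$, the unspent plans in $\mathcal P^r$ are:*

- *$z$;*
- *the pairs $(o_t,\kappa)$ with $t\ge r$;*
- *the triples $(f,\kappa,c)$ with $t_f\ge r$ and $c$ in $f$ after the instructions numbered less than $r$.*

*Moreover, $z\in\mathcal P^{T+1}$ if, and only if, $Q_1$ is empty at the end of the program.*

*Proof.* A spent plan never beats an unspent one. They have a fork at or above its token, from which it secures at most $\theta-2$, whereas all cooperative values are at least $\theta-1$. For the same reason $z$ beats nothing. So we only compare unspent plans.

Assume the description at a time $r<T$. Plans whose token has $t=r$ are beaten by increasing $\kappa$. Let $\pi$ be any other unspent plan in $\mathcal P^r$. We determine when some $\pi'\in\mathcal P^r$ beats it. At every fork that is not at a slot, $\pi$ has cooperative value at least $\theta+1$. Hence, at a fork at or above its token, $\pi'$ must use a token with $t=r$.

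*Case 1: the plans fork at the initial vertex.* Then $\pi'$ secures at most $-r<0$. The plans $z$ and $(o_t,\kappa)$ with $t>r$ have non-negative cooperative value. So $\pi=(f,\kappa,c)$, instruction $r$ is a test, and $\pi'=(o_r,\kappa')$. By Lem. 6, $\pi'$ secures exactly the numbers $y<-r$. It therefore beats $\pi$ if, and only if, $\mathbf{cVal}^r(\pi)<-r$. This inequality amounts to three conditions:

- $r\in A_f$;
- $r\in A_s$ for each symbol $s$ used by $c$;
- the supremum of the cooperative values at the $\mathsf{Num}$ ports reached by $\pi$ is less than $-r$.

The first condition says that $f$ is tested. For $\mathsf{test}(\mathcal F,D)$, the second says that $c$ uses only symbols in $D$, and the third holds because all numbers are hidden by then.

For $\mathsf{test}(\mathcal F,x)$, the second condition always holds. The ports of variables tested earlier have value $\theta+1$, and those of variables tested later have value at most $-r-1$. The ports of $x$ have the values $-r-1+x(n)$. So the third condition says that $x$ is bounded away from $1$. In both cases, $\pi$ is beaten exactly when the test removes $c$ from $f$.

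*Case 2: both plans go to $o_t$.* Then $t>r$, so a fork in the token is excluded and $\pi'=\pi$. Thus $\pi$ is not beaten.

*Case 3: $\pi=(f,\kappa,c)$ and $\pi'=(g,\kappa',c')$.* We first list the forks between $c$ and $c'$ at which $\pi'$ can secure the required value.

Every slot secures at most $\theta$, and so does a cut that is not yet released. Hence a spine or tooth fork requires $c'$ to use a released atom. At a slot, a blank secures at most $\theta-1$, which is less than the cooperative value of a filled slot. A filled slot secures at most $\theta$, and exactly $\theta$ after Step 1. So a fork at the slot of $x$ requires that $c$ be blank there, that $c'$ be filled there, and that $t_x\le r$. After Step 1 these conditions also suffice. As labels must agree, we have $c'=c$ whenever $c'$ uses no released symbol.

If $t_g>r$, then $(g,\kappa')=(f,\kappa)$, and $c'=c$ by Lem. 8. So $\pi'$ does not beat $\pi$.

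If $t_g=r$, then instruction $r$ is a $\mathsf{sub}$ with source $g$. The fork at the register vertex is not a tie. It meets the requirement if, and only if, $\mathrm{top}^r(A_f)\le-r$, that is, if $f$ is the target. Assume that $f$ is the target. By Lem. 8 there are three possibilities.

- The relation is $=$. Then $c'$ uses no released symbol, and the requirement is $c=c'$.
- The relation is $\sqsubseteq_\alpha$. Then $c$ is uncut, and the only possible forks are those where $c'$ places the cut $\alpha$, which secures $-r$. All numbers are hidden, and $r\in A_x$ for every variable $x$ except the guard. So $c$ has cooperative value at most $-r$ at such a fork exactly when the guard is blank at all removed positions. The requirement is $c\sqsubseteq_\alpha c'$.
- The relation is $\sqsubseteq_x$. Then both configurations are uncut, and the requirement is $c\sqsubseteq_xc'$.

So $\pi$ is beaten exactly when instruction $r$ removes $c$ from $f$. For $r<3$ no token has $t=r$ and nothing is released, so no unspent plan is beaten. This completes the induction.

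At time $T$, the plan $z$ has cooperative value $\theta-1$ and is not constant. The other unspent plans in $\mathcal P^T$ are the triples $(Q_1,\kappa,c)$ with $c$ in $Q_1$. Each of them secures $\theta-1$, and so beats $z$. ∎

**Theorem 10.** *From a formula $\varphi(x_1)$ of $\mathcal L$, one can compute a number $T=O(|\varphi|)$ and two-player mean-payoff games as follows.*

1. *A game $\mathcal G_\varphi$, with strategies $\sigma_X$ for $X\subseteq\mathbb N$, such that $\sigma_X\in\mathcal S_1^T$ if, and only if, $\varphi$ holds of the zero function with domain $X$. The map $X\mapsto\sigma_X$ is continuous. For ultimately periodic $X$, the strategy $\sigma_X$ has finite memory and is computable from $X$.*
2. *For each ultimately periodic $X$, a game $\mathcal G_{\varphi,X}$ with a vertex $z$ and a positional strategy $\sigma_z$, for which the following are equivalent: $\sigma_z\in\mathcal S_1^{T+1}$; some outcome of $\mathcal S^{T+1}$ visits $z$; no $x_1$ with domain $X$ satisfies $\varphi$.*

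*The constructions take polynomial time. If $\varphi$ is in $\mathcal L_0$, they can be carried out for $\mathsf{LimInf}$ and for $\mathsf{LimSup}$ as well.*

*Proof.* Let $\mathcal G_\varphi$ be the game of the frame above. We check (∗). It is trivial for modules with one label. For $\mathsf{Num}_{r_x}$ at times $r>r_x$, it follows from Lem. 5. At times $r\le r_x$, the register $Q_1$ still holds all configurations, so every label occurs by Lem. 9. Thus Thm. 3 applies.

Let $c_X$ be the uncut configuration that fills $x_1$ with $0^\omega$ on $X$ and is blank everywhere else. Let $\sigma_X$ have plan $(Q_1,0,c_X)$, always choose $H^+$, and never stop in a clock. It is $r$-tidy for all $r$. Item 1 follows from Lems. 8 and 9.

For item 2, unroll the spine cycle into a lasso that follows $X$. At the slots of $x_1$, keep only the edge prescribed by $X$. This restricts the configurations to those in which, at each position that is not removed, $x_1$ is filled exactly when the position is in $X$. The restriction is preserved by placing cuts and by filling other variables. So the proofs of Lems. 8 and 9 and of (∗) are unchanged. Let $\sigma_z$ go to $z$, always choose $H^+$, and never stop. The equivalences follow from Thm. 3 and the last claim of Lem. 9.

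If $\varphi$ is in $\mathcal L_0$, omit Step 1 and all $\mathsf{Num}$ and $\mathsf{Gap}$ ports. The plan $(o_r,\kappa)$ now secures exactly the numbers $y\le-r$ at time $r$. Case 1 of Lem. 9 is unaffected, since the cooperative value of $\pi$ is then never equal to $-r$. In the resulting game, the weights are constant on each strongly connected component. So $\underline{\mathsf{MP}}$, $\mathsf{LimInf}$ and $\mathsf{LimSup}$ coincide. ∎

## 6 Applications and Future Works

**Mean-payoff.** We can now classify both problems.

**Theorem 11.** *For the measure $\underline{\mathsf{MP}}$, the following hold.*

- **(a)** *With $k$ part of the input, $k$-survival and model checking under $k$-admissibility are many-one equivalent to the set of true sentences of second-order arithmetic. Hardness holds for two players, with a positional strategy in the first problem and the formula $\mathtt G\neg z$ in the second.*
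- **(b)** *There is a constant $C$ such that, for each $n\ge1$, some fixed $k\le Cn$ makes both problems $\Sigma^1_n$-hard for two players. For each fixed $k\ge1$, both are in $\Pi^1_{2k+1}$, for any number of players.*
- **(c)** *For each $n\ge1$, there are a single two-player game and a number $k$ for which $k$-survival is $\Sigma^1_n$-hard. There are also a two-player game and a number $k$ for which $\mathcal S^k_1$ is not in the projective class $\mathbf\Pi^1_n$, and hence not Borel.*

*Proof.* We begin with the upper bounds. Strategies are coded by sets of integers, and comparing the payoffs of two profiles is arithmetical in the profiles. We have $\sigma\in\mathcal S_i^{r+1}$ if, and only if, $\sigma\in\mathcal S^r_i$ and each $\sigma'\in\mathcal S_i^r$ satisfies one of two conditions: some $\tau\in\mathcal S^r_{-i}$ makes $\sigma$ strictly better, or no $\tau\in\mathcal S^r_{-i}$ makes $\sigma'$ strictly better. Each round thus adds at most two set quantifiers. So $\mathcal S^k_i$ is $\Pi^1_{2k}$, uniformly in the game and in $k$. Model checking adds one universal quantifier.

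For the lower bounds, take a formula $\chi(Y)$, and let $\varphi$ be given by Lem. 7. For $e\ge1$, let $X_e$ be the set with characteristic word $(1^e0)^\omega$. By Thm. 10,
$$\chi(\{e\})\iff\sigma_{X_e}\in\mathcal S^T_1(\mathcal G_\varphi)\iff\sigma_z\notin\mathcal S_1^{T+1}(\mathcal G_{\varphi,X_e})\iff\text{all outcomes of }\mathcal S^{T+1}(\mathcal G_{\varphi,X_e})\text{ satisfy }\mathtt G\neg z.$$
Here $T=O(|\chi|)$ does not depend on $e$. Taking for $\chi$ a sentence or its negation gives (a).

A $\Sigma^1_{n+1}$-complete set of integers is defined by a formula of size $O(n)$. It consists of $n+1$ alternating set quantifiers, $n$ successive pairings that join the quantified sets into one, and a fixed universal arithmetical formula. Both this set and its complement are $\Sigma^1_n$-hard. Letting $\chi(\{e\})$ express that $e$ belongs to it gives (b) and the first part of (c).

For the second part, let $\chi$ define a class of sets that is not $\mathbf\Pi^1_n$. Fix a sequence $(d_i)$ in which every positive integer occurs infinitely often. Given $Y$, let $X$ consist of intervals separated by single gaps, the $i$-th of length $d_i$ if $d_i\in Y$ and of length $i+1$ otherwise. The lengths that occur infinitely often are exactly those in $Y$. So $Y\mapsto\sigma_X$ is a continuous reduction of this class to $\mathcal S_1^T(\mathcal G_\varphi)$. ∎

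These proofs are carried out in ZFC and apply to any sentence of second-order arithmetic. For instance, there are a finite two-player mean-payoff game, a positional strategy and a number $k$ such that the strategy survives $k$ rounds if, and only if, every real is constructible. If ZFC is consistent, it does not decide this statement.

**Regular measures.** TOWER is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Completeness refers to elementary reductions [13].

**Theorem 12.** *For each of $\mathsf{LimInf}$ and $\mathsf{LimSup}$, with $k$ part of the input, $k$-survival and model checking under $k$-admissibility are TOWER-complete. Hardness holds for two players.*

*Proof.* The upper bound is the tree-automata argument of [3]. A strategy is a set of nodes in the unfolding of the game. Comparisons of payoffs, LTL properties and finite-memory strategies are all MSO-definable there. Unwinding the definition of $\mathcal S^k$ gives an MSO sentence of at most exponential size. Rabin's procedure [11] decides it within a tower of exponentials of elementary height.

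The MSO theory of $(\mathbb N,<)$ is TOWER-hard [10, 13]. Write a sentence, or its negation, as a formula of $\mathcal L_0$ with a dummy variable $x_1$, and apply item 2 of Thm. 10 with $X=\emptyset$. ∎

**Remaining questions.** We have not tried to minimize the number of rounds. The least undecidable $k$ is unknown to us, and in particular so is the status of $k=2$. Lem. 6 relies on the $\liminf$ in the definition of mean-payoff, so Thm. 11 does not cover games in which both players use $\limsup$. Our lower bounds do not cover $\mathsf{Inf}$ and $\mathsf{Sup}$ either. Finally, the tokens rely on the convention of [3, 6, 8] that an eliminated strategy can no longer dominate. It would be interesting to know whether the problems become easier without it.

## A Proof of Lem. 6

The game $\mathsf{Gap}$ is the following.

| Player 2 | successors | Player 1 | successors |
|---|---|---|---|
| $u$ (initial) | $a$, $p$ | $p$ | $b$, $e$ |
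| $a$ | $(5,2)$, $a'$ | $a'$ | $a$, $(5,4)$ |
| $b$ | $b'$, $q$ | $b'$ | $(-2,0)$, $(-3,3)$ |
| $q'$ | $q$, $(5,1)$, $n$ | $q$ | $(4,1)$, $q'$ |
| $f$ | $f_0$, $f_1$ | $n$ | $(-2,0)$, $(-3,2)$ |
| $f_0$, $f_1$ | $e$ | $e$ | $g$, $f$ |
| $g$ | $(-2,0)$, $m$ | $m$ | $(1,3)$, $(2,-1)$, $m'$ |
| $m'$ | $(0,-1)$, $m''$ | $m''$ | $(3,0)$, $(3,1)$ |

The edges of the cycle $aa'$ have weights $(5,0)$, and those of $qq'$ have weights $(-2,1)$. The edge $f\to f_1$ has weights $(-3,3)$. So the cycle through $f_1$ has mean weight $(-1,1)$, and the cycle through $f_0$ has mean weight $(0,0)$.

**Terminology.** The leaves $(-3,3)$, $(-3,2)$ and $(1,3)$ are *gifts*. A player *stops* by taking $(2,-1)$ at $m$ or $(0,-1)$ at $m'$. Player 1 *quits* by taking $(4,1)$ at $q$, and *exits* by moving from $e$ to $g$. At $q'$, Player 2 *helps* by taking $(5,1)$, and *harms* by moving to $n$.

Let $\alpha_\kappa$ be her strategy that goes to $a$ and takes $(5,2)$ after $\kappa$ turns, for $\kappa\in\mathbb N\cup\{\infty\}$. Apart from her choices at $m'$, a strategy that goes to $p$ is a triple $(\xi,\beta,Z)$, where:

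- $\xi$ is either $b'$ or a behaviour in the cycle $qq'$, called *harmless* if it is of the second kind and never harms;
- $\beta$ is her sequence of bits at $f$;
- $Z$ is the set of $j$ such that she answers an exit after $j$ bits by moving to $m$.

Call $\beta$ *positive* if $\mathrm{val}(\beta)>0$. If Player 1 never exits along $\beta$, she gets $\mathrm{val}(\beta)$. He gets a payoff in $[-1,0]$, which is negative if $\beta$ is positive. For a strategy $\sigma$ that goes to $e$, let $N(\sigma)$ be the set of sequences along which it never exits. His choices at $a'$ and $m''$ never affect his payoff.

We claim that the first three rounds give the following sets.

- $\mathcal S^1_1$: the strategies that take no gift.
- $\mathcal S^2_1$: those that, in addition, never stop.
- $\mathcal S^3_1$: those that, in addition, either go to $b$ and never quit, or go to $e$ and have a positive sequence in $N(\sigma)$.
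- $\mathcal S^1_2$: $\alpha_\infty$, and the non-stopping $(\xi,\beta,Z)$ such that ($\xi=b'$ or $Z\ne\emptyset$) and ($\beta$ is positive or $Z$ is infinite).
- $\mathcal S^2_2$: $\alpha_\infty$, the triples $(b',\beta,\emptyset)$ with $\beta$ positive, and the triples in $\mathcal S_2^1$ with $\xi$ harmless.
- $\mathcal S^3_2$: $\alpha_\infty$, and the non-stopping $(\xi,\beta,\mathbb N)$ with $\xi$ harmless.

The sets $\mathcal S_1^0,\mathcal S_1^1,\mathcal S_1^2$ and $\mathcal S^0_2$ can be spliced everywhere, so Lem. 1 applies against them.

**Player 2, round 1.** For finite $\kappa$, the strategy $\alpha_{\kappa+1}$ dominates $\alpha_\kappa$. The strategy $\alpha_\infty$ has cooperative value $4$ at each of its forks, and survives. A triple with $\xi\neq b'$ and $Z=\emptyset$ yields at most $2$, and is dominated by $\alpha_0$. The other triples have cooperative value $3$, so no $\alpha_\kappa$ dominates them. Stopping is dominated.

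At $f$, every choice has antagonistic value at most $0$. The cooperative value is positive, unless $\beta$ is not positive and $Z$ has no later element. In that case the payoff is constantly $0$. The strategy is then dominated by changing the current bit and continuing with ones, never moving to $m$.

At $g$, the leaf gives $0$, while $m$ gives both $-1$ and $3$. At $b$, both choices have cooperative value at least $1$, the choice $b'$ has values $0$ and $3$, and the choice $q$ has antagonistic value at most $1$. At $q'$, harmless behaviours give constantly $1$, and the others have values $0$ and $2$. So these forks give no further domination.

**Player 2, round 2.** There are no gifts, so $b'$ and $n$ give her $0$, and $m$ gives values from $-1$ to $1$. Harming is dominated by helping. The triple $(b',\beta,Z)$ with $Z\ne\emptyset$ is dominated by $(\xi,\beta,Z)$ with $\xi$ harmless.

Let $\tau$ be one of the remaining triples, and let $\tau\preccurlyeq_1\tau'\in\mathcal S^1_2$. They do not fork at $u$ or at $f$, where $\tau$ has positive cooperative value and $\tau'$ has antagonistic value at most $0$. They do not fork at $g$, where the two choices are incomparable. So they have the same $\beta$ and $Z$. If $Z=\emptyset$, then $\tau'$ must also choose $b'$, and $\tau'=\tau$. Otherwise $\xi$ is harmless and gives $1$, which cannot be improved. So $\tau$ survives. So does $\alpha_\infty$, thanks to $(5,4)$.

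**Player 2, round 3.** Now $m$ gives $0$ or $1$, which dominates the leaf at $g$. So every triple with $Z\neq\mathbb N$ is dominated by one with the same $\beta$, with $Z=\mathbb N$ and with $\xi$ harmless. Triples of the latter form survive. Forks at $u$ and $f$ are excluded as in round 2, and no improvement is possible at $g$, $b$ or $q'$. Again $\alpha_\infty$ survives.

**Player 1, round 1.** Each gift is dominated by a sibling leaf. At $p$ and $e$, every choice has negative antagonistic value and non-negative cooperative value. At $q$, quitting gives $4$, while continuing may give $5$ or less than $0$. At $m$, stopping gives $2$, while $m'$ gives $0$ or $3$. So nothing else is dominated.

**Player 1, round 2.** The move to $m'$ now gives $3$, so stopping is dominated. Let $\sigma\in\mathcal S^1_1$ never stop, and let $\sigma'\in\mathcal S_1^1$ fork from it at a vertex other than $a'$ and $m''$. We exhibit a member of $\mathcal S_2^1$ that reaches the fork and makes $\sigma$ strictly better.

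- At $m$, any strategy that reaches the fork will do.
- At $e$, after $j$ bits, she continues with ones and takes $\xi$ harmless. She takes $Z=\{j\}$ if $\sigma$ exits, and $Z=\mathbb N\setminus\{j\}$ otherwise.
- At $q$, she helps if $\sigma$ continues, and harms if $\sigma$ quits.
- At $p$, if $\sigma$ goes to $b$, she goes to $q$ and helps at once. If $\sigma$ goes to $e$, she takes $\xi=b'$ and $Z=\mathbb N$.

Hence $\sigma$ survives.

**Player 1, round 3.** These witnesses remain available, except for harming and for $\xi=b'$ with $Z=\mathbb N$. Without harming, a strategy that quits is dominated by quitting one turn later. A strategy that goes to $b$ and never quits keeps all its witnesses.

Let $\sigma$ go to $e$. If $N(\sigma)$ contains a positive $\beta$, then $(b',\beta,\emptyset)$ replaces the lost witness: $\sigma$ gets at least $-1$, and going to $b$ gets $-2$. So $\sigma$ survives. Otherwise, $\sigma$ is dominated by going to $b$ and quitting at once. Indeed, both get $5$ against $\alpha_\infty$, and both get $-2$ against each $(b',\beta,\emptyset)$ with $\beta$ positive. Against the other members of $\mathcal S^2_2$, quitting gets $4$ and $\sigma$ gets at most $3$. This proves the claim.

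**Later rounds.** For positive $\beta$, let $\sigma_\beta$ be any member of $\mathcal S^3_1$ that goes to $e$ and exits as soon as Player 2 departs from $\beta$. We show by induction on $r\ge3$ that $\mathcal S_2^r=\mathcal S_2^3$, and that $\mathcal S^r_1$ contains all the $\sigma_\beta$, with arbitrary choices at $a'$ and $m''$.

Consider two triples in $\mathcal S^3_2$. If they have the same sequence, they give Player 2 the same payoffs. Otherwise, take a positive $\beta$ that extends the longest common prefix of their sequences and differs from both. Then $\sigma_\beta$ exits against both, at different histories. It can award $1$ to either triple and $0$ to the other. So neither dominates. A triple may get $1$ while $\alpha_\infty$ gets $0$, and $\alpha_\infty$ may get $4$. Hence Player 2 loses no strategy.

Now compare $\sigma_\beta$ with $\sigma'\in\mathcal S_1^3$. If $\sigma'$ goes to $b$, it gets $-2$ against a triple that never helps, and $\sigma_\beta$ gets at least $-1$. If $N(\sigma')$ contains some $\beta'\ne\beta$, then $\sigma'$ gets at most $0$ against a triple with sequence $\beta'$, and $\sigma_\beta$ gets $3$. Otherwise $N(\sigma')=\{\beta\}$, and the two strategies give him the same payoffs. So $\sigma_\beta$ survives.

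**Conclusion.** All the sets $\mathcal S^r_i$ are non-empty. The strategy $\alpha_\infty$ survives forever and gives Player 1 his maximal payoff $5$. A harmless triple with $Z=\mathbb N$ that never helps also survives forever, and gives him at most $4$. So (M1)–(M3) hold with one label.

For $r\ge3$, each member of $\mathcal S^r_1\subseteq\mathcal S_1^3$ has a negative antagonistic value. It either cycles in $qq'$ against a triple that never helps, or follows a positive sequence forever. On the other hand, $\mathbf{aVal}^r(\sigma_\beta)=-1/j$ for $\beta=(10^{j-1})^\omega$, for every $j\ge1$. ∎

## B Proof of Lem. 7

A total function $x$ takes all its values in $[0,1)$ if, and only if, it is bounded away from $1$ on every singleton. It then codes the function $n\mapsto\lfloor1/(1-x(n))\rfloor-1$, and every function $\mathbb N\to\mathbb N$ has a code. The coded function is bounded on $\mathrm{dom}\,y$ exactly when $\mathrm{Bd}(x,y)$ holds. So, in addition to MSO, we may quantify over functions $\mathbb N\to\mathbb N$ and test whether they are bounded on a set.

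A *family* is an infinite sequence $\mathbf A=(A_0,A_1,\dots)$ of non-empty finite sets with $A_0<A_1<\cdots$. It is coded by its union and its set of minima. Two families *alternate* if $A_0<B_0<A_1<B_1<\cdots$. The correspondence between $A_i$ and $B_i$ is then MSO-definable.

Following the asymptotic mixes of [5], for alternating families we write $\mathbf A\trianglelefteq\mathbf B$ if the following holds:

> For each $f:\mathbb N\to\mathbb N$ there is $g:\mathbb N\to\mathbb N$ such that, for each choice of elements $a_i\in A_i$, there is a choice of elements $b_i\in B_i$ for which the sequences $(f(a_i))_i$ and $(g(b_i))_i$ are bounded on the same sets of indices.

This is expressible in $\mathcal L$. The next claim adapts Lemmas 2.1 and 2.2 of [5], and we include a proof.

**Claim.** *(i) If $|A_i|\le|B_i|$ for almost all $i$, or if $|B_i|\to\infty$, then $\mathbf A\trianglelefteq\mathbf B$. (ii) If $|A_i|>d\ge|B_i|$ for all $i$, then $\mathbf A\trianglelefteq\mathbf B$ fails.*

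*Proof.* (i) In the first case, copy the values of $f$ along injections $A_i\to B_i$. The finitely many exceptions do not affect boundedness. In the second case, let $g$ take the values $0,\dots,|B_i|-1$ on $B_i$, and choose $b_i$ with $g(b_i)=\min(f(a_i),|B_i|-1)$.

(ii) Pick distinct elements $a_i^0,\dots,a_i^d$ of $A_i$. Choose $f$ so that the vectors $(f(a^0_i),\dots,f(a_i^d))$ enumerate $\mathbb N^{d+1}$. Suppose that $g$ exists, and let $(b_i^j)_i$ be the answer to $(a_i^j)_i$.

For $j<l$, let $J_{jl}=\{i\mid b_i^j=b_i^l\}$. The sequences $(f(a_i^j))_i$ and $(f(a_i^l))_i$ are bounded on the same subsets of $J_{jl}$. So there is a function $\gamma:\mathbb N\to\mathbb N$ with $f(a_i^l)\le\gamma(f(a_i^j))$ for all $j<l$ and all $i\in J_{jl}$. Some index $i$ has $f(a_i^l)>\gamma(f(a_i^j))$ for all $j<l$. This index lies in no $J_{jl}$, so $B_i$ has $d+1$ distinct elements, a contradiction. ∎

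For arbitrary families, write $\mathbf A\le\mathbf B$ if $\mathbf A'\trianglelefteq\mathbf B'$ for all alternating subfamilies $\mathbf A'$ of $\mathbf A$ and $\mathbf B'$ of $\mathbf B$.

By the claim, $\mathbf A\le\mathbf A$ holds if, and only if, $|A_i|$ has a limit in $\mathbb N\cup\{\infty\}$. Indeed, if there is no limit, then some size $d$ occurs infinitely often and so do larger sizes, and (ii) applies to suitable subfamilies. For families with limits, the claim also shows that $\mathbf A\le\mathbf B$ holds if, and only if, $\lim|A_i|\le\lim|B_i|$. The families that have a limit and are not $\le$-maximal therefore interpret the positive integers with their order.

A relation of arity $p$ is represented by $p$ families with $A^1_0<\dots<A^p_0<A^1_1<\cdots$. A tuple belongs to it if the tuple equals $(|A^1_i|,\dots,|A_i^p|)$ for infinitely many $i$. This is expressible in $\mathcal L$: along some infinite set of indices, the $p$ subfamilies represent the given numbers. Every relation has a representation. A non-empty one is obtained by listing each of its tuples infinitely often, and the empty one by letting the sizes tend to infinity.

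We have thus interpreted second-order logic over the positive integers with their order, for relations of arity at most three. Addition and multiplication are the unique ternary relations that satisfy their recursive definitions, and we quantify over them once, at the front of the formula. The maximal intervals of $\mathrm{dom}\,x$ form a family that represents $Y$. After terms are flattened, each quantifier and each atom of $\chi$ is replaced by a formula of constant size. This yields $\varphi$. ∎
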